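\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\con}{con}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\inte}{int}

\title{\sc A short proof of a Carath\'eodory-type selection theorem for discontinuous correspondences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhowmik-Yannelis \cite{BY} obtained Carath\'eodory-type selections from convex valued correspondences with the (strong) continuous inclusion property. The variables range over a complete finite measure space and a complete separable metric space, the values lie in a separable Banach space, and one assumes finite dimension, closed values or an interiority condition. We give a short proof that uses no earlier selection theorem. One averaging recursion handles all three alternatives, and the only results quoted are the measurable projection theorem and the separation theorem. Two hypotheses, atomicity and a countability condition, are taken in the sense in which the original proof uses them. We show by examples that the theorem is false under the weakest literal reading of either one.
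\end{abstract}

{\bf Keywords:} Carath\'eodory-type selection, continuous inclusion property, discontinuous correspondence.

\section{Introduction}

Since the work of Dasgupta-Maskin \cite{DM} and Reny \cite{Reny}, much of equilibrium theory has dispensed with continuous payoffs and preferences. A useful substitute is the continuous inclusion property of He-Yannelis \cite{HY}, which asks only that a correspondence locally contain a well-behaved one. When the agents or the states of nature form a measure space, the local pieces must also be combined measurably. One then looks for a Carath\'eodory-type selection from a correspondence $\Psi(t,x)$, that is, a selection measurable in $t$ and continuous in $x$, defined wherever $\Psi$ is nonempty.

\medskip
For correspondences that are jointly measurable and lower-semicontinuous (l.s.c.) in $x$, such measurable versions of the theorems of Michael \cite{Michael} were proved by Rybi\'nski \cite{Ryb}, Kim-Prikry-Yannelis (KPY) \cite{KPY87,KPY88}, Srivastava \cite{Sri} and Kucia \cite{Kucia}, among others. Bhowmik-Yannelis \cite[Theorem 5.1]{BY} replaced lower-semicontinuity by a two-variable continuous inclusion property. Their proof, the only one known to us, has three layers. The local pieces are first glued into a convex valued l.s.c.\ correspondence, whose measurability requires in one case an analysis of the hyperspace of compact sets. The selection theorem of KPY and their lemma on dense sequences of selections are then quoted. Finally, two lemmas of Michael on supporting sets deal with values that are not closed.

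\medskip
The purpose of this paper is to prove the theorem directly (see Section \ref{sec:main}). The hyperspace argument is replaced by a counting argument, which shows that in the case concerned there are only countably many local pieces. The other two layers are replaced by one recursion. To each ball in a countable base of the range we attach a function, initially equal to the centre of the ball, and we repeatedly replace it by an average of the functions attached to the smaller balls inside. This converges geometrically, and one more average gives the selection. The weights never change, so no correspondence has to be modified and checked again for measurability or lower-semicontinuity. Locally finite refinements are not needed either. The KPY theorem comes out as a special case.

\medskip
We keep the spaces of \cite{BY} and its three alternatives: finite dimension, closed values and interiority. Two of its hypotheses have to be understood as they are used in its proof. In the atomic case every subset of the measure space must be measurable, and in the countable case the local pieces must be countable in number as correspondences of both variables. Examples \ref{ex:atom} and \ref{ex:count} show that the statement is otherwise false.

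\medskip
Several ingredients come from earlier work. Taking the union of the local pieces is from \cite{BY}. Successive approximation by convex combinations is due to Michael \cite{Michael}, as is the idea of averaging a dense family of selections to reach values that are not closed. Distance functions made measurable by the projection theorem are a standard source of Carath\'eodory partitions of unity; compare \cite{Ryb,KPY87,KPY88}. Selections were obtained as barycentres by Repov\v{s}-Semenov-Shchepin \cite{RSS}; see also Valov \cite{Valov} and, for measures of full support, Semenov \cite{Semenov}. What we add is the simultaneous recursion with fixed weights, the counting argument and the examples.

\section{Preliminaries}\label{sec:pre}

{\bf 2.1 Notations and conventions:} Throughout the paper,
\begin{itemize}
\item $(T,\mathscr T,\mu)$ is a complete finite measure space,
\item $(Z,d)$ is a complete separable metric space, with Borel $\sigma$-algebra $\mathscr B(Z)$ and a countable base $D_1,D_2,\dots$ of nonempty open sets,
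\item $Y$ is a separable Banach space, regarded as a real vector space,
\item $\cl A$, $\inte A$ and $\con A$ are the closure, interior and convex hull of $A$, and $\dist(x,\emptyset)=\infty$,
\item $U^t=\{x:(t,x)\in U\}$ and $U^x=\{t:(t,x)\in U\}$ are the sections of $U\subseteq T\times Z$, and $U$ is called \emph{measurable} if $U\in\mathscr T\otimes\mathscr B(Z)$.
\end{itemize}

\noindent
{\bf 2.2 Definitions:} For a correspondence $G$ and a set $V$, write
\[
G^-(V)=\{p:G(p)\cap V\neq\emptyset\}\quad\mbox{and}\quad U_G=\{p:G(p)\neq\emptyset\}.
\]
A correspondence $G$ on a topological space is \emph{l.s.c.} if $G^-(V)$ is open for all open $V$. A correspondence $G$ on $T\times Z$ is \emph{jointly lower measurable} if $G^-(V)$ is measurable for all open $V$. It is \emph{lower Carath\'eodory} if, in addition, $G(t,\cdot)$ is l.s.c.\ for every $t$.

\medskip
A function $f$ from a set $U\subseteq T\times Z$ to $Y$ or $\mathbb R$ is \emph{Carath\'eodory} if $f(t,\cdot)$ is continuous on $U^t$ for every $t$, and $f(\cdot,x)$ is measurable on $U^x$ for every $x$. Here $U^x$ carries the trace of $\mathscr T$. This property is preserved by restrictions, sums, uniform limits, multiplication by real Carath\'eodory functions and division by positive ones. A \emph{Carath\'eodory-type selection} of $\Psi:T\times Z\to2^Y$ is a Carath\'eodory function $\psi:U_\Psi\to Y$ with $\psi(p)\in\Psi(p)$ for all $p\in U_\Psi$.

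\medskip
We use two classical results. For the first see \cite[Theorem III.23]{CV}, and for the second see \cite[Chapter 5]{AB} and \cite[Theorems 11.1 and 11.3]{Rock}.

\medskip
\noindent
{\bf Measurable Projection Theorem:} If $E\subseteq T\times Z$ is measurable, then its projection $\proj_TE$ belongs to $\mathscr T$.

\medskip
\noindent
{\bf Separation Theorem:} Let $C\subseteq Y$ be nonempty and convex, and let $y\in Y\setminus C$. If $Y$ is finite-dimensional or $\inte C\neq\emptyset$, then there is a continuous linear functional $\ell$ such that $\ell(c)\le\ell(y)$ for all $c\in C$, with strict inequality for at least one $c\in C$.

\section{Continuous inclusion property}\label{sec:cip}

We now recall the hypotheses of \cite[Definitions 3.3 and 3.4]{BY}.

\begin{definition}\label{def:cip}
A correspondence $\Psi:T\times Z\to2^Y$ has the \emph{continuous inclusion property} if there are correspondences $F_z:T\times Z\to2^Y$, for $z\in Z$, and open neighbourhoods $O_z^t$ of $z$, for $(t,z)\in U_\Psi$, such that:
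\begin{itemize}
\item[(i)] $\emptyset\neq F_z(t,x)\subseteq\Psi(t,x)$ whenever $(t,z)\in U_\Psi$ and $x\in O_z^t$; and
\item[(ii)] $\con F_z(t,\cdot)$ is l.s.c.\ on $O_z^t$ if $(t,z)\in U_\Psi$, and on all of $Z$ if $(t,z)\notin U_\Psi$.
\end{itemize}
Given these data, we put
\begin{gather*}
O_z=\{(t,x):(t,z)\in U_\Psi \mbox{ and } x\in O_z^t\},\\
\mathbb I(p)=\{z\in Z:p\in O_z\},\qquad
\mathbb K(\Psi)(p)=\bigcup_{z\in\mathbb I(p)}\inte F_z(p).
\end{gather*}
\end{definition}

\begin{definition}\label{def:scip}
The correspondence $\Psi$ has the \emph{strong continuous inclusion property} if, moreover, every $\con F_z$ is jointly lower measurable and one of the following holds:
\begin{itemize}
\item[(a)] $F_z$ does not depend on $z$.
\item[(b)] Every $O_z$ is measurable, and there are only countably many distinct restrictions $F_z|_{O_z}$.
\item[(c)] The correspondence $\mathbb I:T\times Z\to2^Z$ is finite valued, and it is jointly lower measurable or has a measurable graph.
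\end{itemize}
\end{definition}

\begin{remark}\label{rem:reading}
Condition (c) of \cite{BY} also requires that $U_\Psi$ be measurable, and that $z\mapsto\con F_z(t,x)$ be continuous with values inside a compact set. We do not need these requirements. Two other points of comparison concern the wording of \cite{BY}.

First, only Definition \ref{def:cip} is assumed there when the measure space is atomic. The proof of \cite[Lemma 4.1]{BY} takes this to mean that $T$ is countable with measurable singletons. We assume just $\mathscr T=2^T$.

Second, Condition (b) of \cite{BY} says that the $F_z$ and the neighbourhoods $O_z^t$ form countable collections. If the neighbourhoods are counted as correspondences $t\mapsto O_z^t$, this gives the countability in our (b), which is exactly the property used in Case (b) of the proof of \cite[Lemma 4.2]{BY}. Counting them only as subsets of $Z$ is not enough.
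\end{remark}

The next two examples justify these readings. They play no role in the proof.

\begin{example}\label{ex:atom}
Suppose that some $N\subseteq T$ is not in $\mathscr T$. This happens, for instance, when $T$ is a single atom consisting of two points and $\mathscr T=\{\emptyset,T\}$. Let $Y=\mathbb R$ and $\Psi(t,x)=\{1_N(t)\}$. Definition \ref{def:cip} holds with $F_z=\Psi$ and $O_z^t=Z$, but the only selection is not measurable in $t$.
\end{example}

\begin{example}\label{ex:count}
Let $T=Z=[0,1]$ with Lebesgue measure on $T$, let $Y=\mathbb R$, and let $N\subseteq T$ be nonmeasurable. Define
\[
\Psi(t,x)=\begin{cases}\{1_N(t)\},&\mbox{if }x=t;\\ [0,1],&\mbox{otherwise,}\end{cases}
\qquad F_z(t,x)=\{1_N(z)\}.
\]
Let $O_z^z=Z$, and for $t\neq z$ let $O_z^t$ be the first $D_k$ that contains $z$ but not $t$. If $x\in O_z^t$, then either $x\neq t$ or $x=t=z$, so (i) holds. Each $F_z$ is constant, hence lower Carath\'eodory. There are two distinct $F_z$ and countably many distinct sets $O_z^t$. Each $O_z$ is Borel, because for fixed $z$ the index $k$ is a Borel function of $t\neq z$. Nevertheless, a Carath\'eodory-type selection $\psi$ would make
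\[
1_N(t)=\psi(t,t)=\lim_{n\to\infty}\psi\big(t,\lfloor nt\rfloor/n\big)
\]
a measurable function of $t$.
\end{example}

\section{The main lemmata}\label{sec:lemmata}

The first lemma passes from $\Psi$ to a lower Carath\'eodory correspondence $G$. The second selects from the convex hull of such a correspondence. It does not require $G$ to be convex valued, so a plain union suffices in the first.

\begin{lemma}\label{lem:glue}
Let $\Psi:T\times Z\to2^Y$ be convex valued. Suppose that $\Psi$ has the continuous inclusion property and $\mathscr T=2^T$, or that $\Psi$ has the strong continuous inclusion property. Then there is a lower Carath\'eodory correspondence $G:T\times Z\to2^Y$ such that
\begin{equation}\label{eq:between}
G(p)\neq\emptyset\quad\mbox{and}\quad\mathbb K(\Psi)(p)\subseteq G(p)\subseteq\Psi(p)\qquad\mbox{for all }p\in U_\Psi.
\end{equation}
\end{lemma}

\begin{proof}
{\bf Case (a):} Let $G$ be the common value of the $\con F_z$. It is jointly lower measurable, and (\ref{eq:between}) at $p=(t,x)$ follows from (i) with $z=x$ and the convexity of $\Psi(p)$. Fix $t$. If $U_\Psi^t\neq Z$, then $G(t,\cdot)$ is l.s.c.\ by the second half of (ii). If $U_\Psi^t=Z$, then by the first half it is l.s.c.\ on an open neighbourhood of every point, hence on $Z$.

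\medskip
In the remaining cases we put
\begin{equation}\label{eq:union}
G(p)=\bigcup_{z\in\mathbb I(p)}\con F_z(p),\qquad\mbox{so that}\qquad
G^-(V)=\bigcup_{z\in Z}\big(O_z\cap(\con F_z)^-(V)\big).
\end{equation}
Since $x\in\mathbb I(t,x)$ for $(t,x)\in U_\Psi$, (\ref{eq:between}) again follows from (i) and convexity. Let $V\subseteq Y$ be open and let $W=G^-(V)$. By (ii), every $W^t$ is open. It remains to show that $W$ is measurable.

\medskip
{\bf Case $\mathscr T=2^T$:} The set $W=\bigcup_k\big(\{t:D_k\subseteq W^t\}\times D_k\big)$ is a countable union of measurable rectangles.

\medskip
{\bf Case (b):} The second union in (\ref{eq:union}) has only countably many distinct terms, and each is measurable.

\medskip
{\bf Case (c):} We show that (b) holds. As finite sets are closed,
\[
O_z=\bigcap_{n\ge1}\mathbb I^-\big(\{z':d(z,z')<1/n\}\big).
\]
The set $O_z$ is also the $z$-section of the graph of $\mathbb I$, so it is measurable under either form of (c). Let $Q$ be a countable dense subset of $Z$. If $z\in U_\Psi^t$, then $O_z^t$ contains some $q\in Q$, and so $z\in\mathbb I(t,q)$. Hence $U_\Psi^t$ is countable. By (i), so is each $O_z^t\subseteq U_\Psi^t$. Thus every $z$ with $O_z\neq\emptyset$ lies in the union of those $D_k$ that are countable sets, and there are only countably many such $z$.
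\end{proof}

\begin{lemma}\label{lem:average}
Let $G:T\times Z\to2^Y$ be lower Carath\'eodory. Then there is a Carath\'eodory function $\psi:U_G\to Y$ such that, for every $p\in U_G$:
\begin{itemize}
\item[\emph{(A)}] $\psi(p)\in\cl\con G(p)$; and
\item[\emph{(B)}] $\psi(p)\in\con G(p)$ if $Y$ is finite-dimensional or $\inte\con G(p)\neq\emptyset$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $B_1,B_2,\dots$ list the open balls of $Y$ with centres $y_i$ in a fixed countable dense set and rational radii $r_i>0$. Put
\[
W_i=G^-(B_i)\quad\mbox{and}\quad J_i=\{j:B_j\subseteq B_i\mbox{ and }r_j\le r_i/2\}.
\]
Each $W_i$ is measurable and has open $t$-sections. Since $B_i=\bigcup_{j\in J_i}B_j$, we have $W_i=\bigcup_{j\in J_i}W_j$. Likewise $U_G=\bigcup_{j\in\mathbb N}W_j$.

\medskip
\noindent
{\bf Constructing the averages:} The function $\delta_j(t,x)=\min\{1,\dist(x,Z\setminus W_j^t)\}$ is continuous in $x$ and is positive exactly on $W_j$. It is measurable in $t$ by the projection theorem, since for $0<a\le1$,
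\[
\{t:\delta_j(t,x)<a\}=\proj_T\Big(\big(T\times\{x':d(x,x')<a\}\big)\setminus W_j\Big).
\]
Let $w_j=2^{-j}\delta_j/(1+\|y_j\|+r_j)$. Given $J\subseteq\mathbb N$ and a sequence $f=(f_j)$ of Carath\'eodory functions $f_j:W_j\to\cl B_j$, define
\[
M_Jf=\frac{\sum_{j\in J}w_jf_j}{\sum_{j\in J}w_j}\qquad\mbox{on }\ \bigcup_{j\in J}W_j,
\]
where $w_jf_j$ is taken to be $0$ outside $W_j$. Each $w_jf_j$ is Carath\'eodory on $T\times Z$. Indeed, it is measurable in $t$ because $W_j^x\in\mathscr T$. It is continuous in $x$ on the open set $W_j^t$, and also at every other point, because $f_j$ is bounded and the continuous function $w_j(t,\cdot)$ vanishes there. In both series the $j$-th term is bounded by $2^{-j}$, so $M_Jf$ is Carath\'eodory.

The value $M_Jf(p)$ is a countable convex combination, with strictly positive coefficients, of the points $f_j(p)$ for which $j\in J$ and $p\in W_j$. In particular, it belongs to every closed convex set containing these points.

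\medskip
\noindent
{\bf Iterating the averages:} Define sequences $f^n=(f_i^n)_{i\ge1}$ by
\[
f_i^0=y_i\quad\mbox{and}\quad f_i^{n+1}=M_{J_i}f^n\qquad\mbox{on }W_i.
\]
By induction on $n$, each $f_i^n$ is a Carath\'eodory function from $W_i$ to $\cl B_i$. We claim that for all $n\ge0$, all $i$ and all $p\in W_i$,
\begin{equation}\label{eq:estimates}
\|f_i^{n+1}(p)-f_i^n(p)\|\le2^{-n}r_i\quad\mbox{and}\quad\dist\big(f_i^n(p),\con G(p)\big)\le2^{-n}r_i.
\end{equation}
For $n=0$ this holds because $f_i^1(p)\in\cl B_i$ and $G(p)$ meets $B_i$. Assume it for $n$, and let $\varepsilon=2^{-n-1}r_i$. For every $j\in J_i$ with $p\in W_j$, we have $2^{-n}r_j\le\varepsilon$, so
\[
f_j^{n+1}(p)-f_j^n(p)\in\{y:\|y\|\le\varepsilon\}\quad\mbox{and}\quad f_j^n(p)\in\{y:\dist(y,\con G(p))\le\varepsilon\}.
\]
Both sets are closed and convex. Averaging over these $j$ with the weights $w_j(p)$, which do not depend on $n$, gives (\ref{eq:estimates}) for $n+1$.

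By (\ref{eq:estimates}) and the completeness of $Y$, the functions $f_i^n$ converge uniformly on $W_i$ to a Carath\'eodory function $f_i$, and
\begin{equation}\label{eq:limit}
f_i(p)\in\cl B_i\cap\cl\con G(p)\qquad\mbox{for all }p\in W_i.
\end{equation}

\medskip
\noindent
{\bf Verifying (A) and (B):} Let $f=(f_i)$ and $\psi=M_{\mathbb N}f$. This is a Carath\'eodory function on $U_G$, and (A) follows from (\ref{eq:limit}). Suppose that (B) fails at $p$. Take $\ell$ from the separation theorem for $C=\con G(p)$ and $y=\psi(p)$, and put $\alpha=\ell(\psi(p))$. The open set $\{\ell<\alpha\}$ meets $\con G(p)$. As its complement is convex, it also meets $G(p)$. It therefore contains $\cl B_i$ for some $i$ with $p\in W_i$. By (\ref{eq:limit}), we have $\ell(f_j(p))\le\alpha$ whenever $p\in W_j$, with strict inequality for $j=i$. Since $w_i(p)>0$, averaging gives $\ell(\psi(p))<\alpha$, a contradiction.
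\end{proof}

\section{Main results}\label{sec:main}

We can now prove \cite[Theorem 5.1]{BY}, with its hypotheses understood as in Remark \ref{rem:reading}.

\begin{theorem}\label{thm:main}
Consider a complete finite measure space $(T,\mathscr T,\mu)$, a complete separable metric space $Z$, a separable Banach space $Y$, and a correspondence $\Psi:T\times Z\to2^Y$ with convex, possibly empty, values. Suppose that $\Psi$ has the continuous inclusion property and $\mathscr T=2^T$, or that $\Psi$ has the strong continuous inclusion property of Definition \ref{def:scip}. Suppose also that one of the following holds:
\begin{enumerate}
\item $Y$ is finite-dimensional;
\item $\Psi$ is closed valued; or
\item $\mathbb K(\Psi)(p)\neq\emptyset$ for all $p\in U_\Psi$.
\end{enumerate}
Then $\Psi$ has a Carath\'eodory-type selection $\psi:U_\Psi\to Y$.
\end{theorem}

\begin{proof}
Take $G$ from Lemma \ref{lem:glue} and $\psi$ from Lemma \ref{lem:average}, and restrict $\psi$ to $U_\Psi\subseteq U_G$. Let $p\in U_\Psi$. By (\ref{eq:between}) and convexity, $\con G(p)\subseteq\Psi(p)$. Hence $\psi(p)\in\Psi(p)$ follows from (B) under Condition 1, and from (A) under Condition 2. Under Condition 3, the set $G(p)$ contains the nonempty open set $\mathbb K(\Psi)(p)$, so (B) applies again.
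\end{proof}

\begin{remark}
A lower Carath\'eodory, convex valued $\Psi$ satisfies Definition \ref{def:scip}(a) with $F_z=\Psi$ and $O_z^t=U_\Psi^t$, and then $\mathbb K(\Psi)=\inte\Psi$. In this case Theorem \ref{thm:main} is the KPY theorem as stated in \cite[Theorem 3.1]{BY}.
\end{remark}

\begin{remark}
Although Example \ref{ex:count} rules out the full conclusion under the weak reading of (b), part of it survives with no countability assumption. Let $\Psi$ be convex valued and have the continuous inclusion property, with every $\con F_z$ jointly lower measurable and every $O_z$ measurable. Assume Condition 1 or 2. Then there is a measurable $U\subseteq U_\Psi$, with open $t$-sections and with $\mu(U_\Psi^x\setminus U^x)=0$ for every $x$, such that $\Psi|_U$ has a Carath\'eodory-type selection.

Indeed, the sets $A_{z,k}=\{t:\{t\}\times D_k\subseteq O_z\}$ belong to $\mathscr T$ by the projection theorem. For each $k$, choose a countable $Z_k\subseteq Z$ for which $A_k=\bigcup_{z\in Z_k}A_{z,k}$ has the largest possible measure. Then $\mu(A_{z,k}\setminus A_k)=0$ for all $z\in Z$. Define $G$ as in (\ref{eq:union}), using only the points $z\in\bigcup_kZ_k$. It is lower Carath\'eodory and contained in $\Psi$, so Lemma \ref{lem:average} gives a selection on $U=U_G$. Finally, $U_\Psi^x=\bigcup\{A_{x,k}:x\in D_k\}$, while $A_k\subseteq U^x$ whenever $x\in D_k$.
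\end{remark}

\end{document}
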